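# OPTIMAL STOPPING OF FELLER PROCESSES TIME-CHANGED BY AN INDEPENDENT INVERSE SUBORDINATOR, WITH APPLICATIONS TO THE ALT–PHILLIPS PROBLEM AND TIME-FRACTIONAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal stopping of a conservative Feller process run with the inverse of an independent, strictly increasing subordinator. This semi-Markov process may rest infinitely often in bounded time. Suppose that the rewards are bounded and continuous, and that there is either a positive discount or a running cost bounded away from zero. We prove that the perpetual value function is the unique bounded continuous viscosity solution of a *semilinear* obstacle problem on the original state space, and we give an optimal rule (Theorem 2.2). An iterative optimal stopping scheme halves the error bound at each step, whatever the process and the subordinator (Theorem 2.3). For zero discount we determine exactly which nonlinearities occur (Theorem 3.1). Brownian motion with a stable clock gives a stopping representation of the Alt–Phillips equation for every exponent in $(1,2)$. For a finite horizon and rewards that are Lipschitz in time, we derive the nonlinear term that must be added to the time-fractional obstacle problem.

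*Keywords:* Optimal stopping; Semi-Markov process; Inverse subordinator; Viscosity solutions; Iterative optimal stopping; Alt–Phillips problem.

*2020 Mathematics Subject Classification.* Primary 60G40, 60K15; Secondary 35R35, 35R11.

## 1. Introduction

Stopping problems for processes driven by renewals have long been solved one renewal at a time. This was done in [1] for piecewise deterministic processes and in [2] for semi-Markov processes; see [3, 4] for recent work. In [5] and [6, Section 4.2.3], Dai and Menoukeu-Pamen bring such problems into the theory of Feller processes. They add the time since the last renewal to the state and treat the renewals as a bounded perturbation of the generator. The value function is then a viscosity solution and a limit of iterated optimal stopping problems. All these approaches need the renewals to form a discrete sequence. The restriction of the perturbation method to finite activity is noted in [6, Remark 4.1].

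This leaves out the standard models of subdiffusion [7, 8]. Let $Y$ be a conservative Feller process on $\mathsf E$ with generator $\mathcal A$. Let $S$ be an independent, strictly increasing subordinator with Laplace exponent
$$\Phi(\lambda)=b\lambda+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(ds),$$
and write $\bar\nu(s)=\nu((s,\infty))$. Put
$$L_t=\inf\{\ell:S_\ell>t\},\qquad X_t=Y_{L_t}.$$
Each jump of $S$ is a *trap*, an interval on which $X$ rests. If $\nu$ is infinite, there is no first trap. We consider
$$V(x)=\sup_\tau J_x(\tau),\qquad J_x(\tau)=\mathbf E^x\Big[\int_0^\tau e^{-as}f(X_s)\,ds+e^{-a\tau}g(X_\tau)\Big],\tag{1.1}$$
where $f,g$ are bounded and continuous, and either $a>0$, or $a=0$ and $\sup f<0$.

For linear functionals, the time change replaces $a$ by $\Phi(a)$ and the time derivative by a derivative of Caputo type (see [9, 10]). We show that for optimal stopping it produces a nonlinearity. The function $V$ is the unique bounded continuous viscosity solution of
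$$\min\{H(ag-f,\,w-g)-\mathcal Aw,\ w-g\}=0\quad\text{on }\mathsf E,\tag{1.2}$$
where $H$ is an explicit concave function of two real variables. The age of the current trap does not appear in (1.2), although the optimal rule depends on it. No further condition on $\nu$ is needed. We also solve (1.2) by a sequence of ordinary stopping problems for $Y$ with random discount, with error at most a constant times $2^{-n}$.

For example, if $\Phi(\lambda)=\lambda^\alpha$, $a=0$ and $f=-c$, then
$$H(c,u)=\frac{c^\alpha u^{1-\alpha}}{\alpha^\alpha\,\Gamma(2-\alpha)}.\tag{1.3}$$
It is optimal to stop when $V=g$ or when the age of the trap exceeds $\alpha(V-g)/c$. If $Y$ is a Brownian motion, then wherever $g$ is harmonic the equation for $V-g$ is that of Alt and Phillips [11]. Thus the link between optimal stopping and the obstacle problem extends to the Alt–Phillips problems with exponent $2-\alpha\in(1,2)$.

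Three applications follow. First, for zero discount, every continuous concave $h\ge0$ with $h(u)/u\to\infty$ at $0$ and $h(u)/u\to0$ at $\infty$ occurs as $H(1,\cdot)$, for exactly one clock with log-convex tail. Second, for Brownian $Y$, zero discount, unit cost and a compactly supported reward $g\geq 0$, $g\not\equiv0$, the value has compact support if and only if
$$\int_1^\infty\frac{d\lambda}{\lambda\sqrt{\Phi(\lambda)}}<\infty.\tag{1.4}$$
This is the condition of [12, 13] for semilinear equations, expressed through the clock. Third, we treat a finite horizon. Time-fractional equations have been used for American options [14] and for controlled random walk limits [15]. We show that for a put discounted in calendar time, with a stable clock, the linear time-fractional obstacle problem gives too small a value.

We are not aware of an earlier derivation of (1.2), or of this representation of the Alt–Phillips equation. Several tools are borrowed. The description of a stopping time by one waiting limit per trap comes from [1, 2], and we combine it with the compensation formula as in excursion theory [16]. Mixing with a strict supersolution is the device of [17] and [6]. The optimisation within one trap resembles the optimal restart problem of [18].

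Section 2 contains the formulation and the main theorems. Sections 3, 4 and 5 contain the three applications. Our notation is as follows:

- $\mathsf E$ is a locally compact separable metric space;
- $\mathcal C_b(\mathsf E)$ is the space of bounded continuous functions, with supremum norm $\|\cdot\|$;
- $\mathcal C_0(\mathsf E)$ is the subspace of functions vanishing at infinity, and $\mathcal C_*(\mathsf E)$ is spanned by $\mathcal C_0(\mathsf E)$ and the constants;
- $\ell$ is the time variable of $(Y,S)$, $t$ is that of $X$, and $\Delta S_\ell=S_\ell-S_{\ell-}$;
- $I(\theta)=\int_0^\theta\bar\nu(s)\,ds=\int(s\wedge\theta)\,\nu(ds)$.

## 2. Problem formulation and main theorems

All Feller processes below are conservative and càdlàg. The domain $D(\mathcal A)$ of a generator is its full domain in $\mathcal C_0(\mathsf E)$ with the constants added, and $\mathcal A1=0$.

**Definition 2.1.** Let $w,h\in\mathcal C_b(\mathsf E)$ and let $O$ be open. We say that $\mathcal Aw\ge h$ *in* $O$ if $\mathcal A\phi(x_0)\ge h(x_0)$ whenever $x_0\in O$, $\phi\in D(\mathcal A)$, $\phi\ge w$ on $\mathsf E$ and $\phi(x_0)=w(x_0)$. We say that $\mathcal Aw\le h$ in $O$ if $\mathcal A(-w)\ge-h$ in $O$.

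For the equation $\min\{h-\mathcal Aw,\,w-g\}=0$, in which $h$ may depend on $w$, a function $w\in\mathcal C_b(\mathsf E)$ is

- a *viscosity supersolution* if $w\ge g$ and $\mathcal Aw\le h$ in $\mathsf E$;
- a *viscosity subsolution* if $\mathcal Aw\ge h$ in $\{w>g\}$;
- a *viscosity solution* if it is both.

We use the following special case of [6, Theorems 2.1 and 2.3]; see also [5].

**Theorem 2.1.** *Let $Z$ be a Feller process with generator $\mathcal A$. Let $\lambda>0$, $g\in\mathcal C_b(\mathsf E)$ and $\mathsf F:\mathcal C_b(\mathsf E)\to\mathcal C_b(\mathsf E)$. Put*
$$\mathcal Tw(x)=\sup_\sigma\mathbf E^x\Big[\int_0^\sigma e^{-\lambda\ell}\,\mathsf Fw(Z_\ell)\,d\ell+e^{-\lambda\sigma}g(Z_\sigma)\Big].$$

*(i) $\mathcal T$ maps $\mathcal C_b(\mathsf E)$ into itself. Each fixed point is a viscosity solution of $\min\{\lambda w-\mathsf Fw-\mathcal Aw,\,w-g\}=0$.*

*(ii) Suppose that $\mathsf F$ is monotone and convex, and that $\mathsf F(w+C)\le\mathsf Fw+\lambda C$ for constants $C>0$. If some constant $w_+$ satisfies $\inf(w_+-g)>0$ and $\inf(\lambda w_+-\mathsf Fw_+)>0$, then $\mathcal T$ has a fixed point.*

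The next assumption holds throughout Sections 2–4.

**Assumption 2.1.**

*(i) $Y$ is a Feller process on $\mathsf E$. The clock $S$ is an independent subordinator without killing, and $b>0$ or $\nu((0,\infty))=\infty$.*

*(ii) $f,g\in\mathcal C_b(\mathsf E)$. Either $a>0$, or $a=0$ and $\sup f<0$.*

Then $L$ is continuous, $\mathbf EL_t<\infty$, and $L=\ell$ on $[S_{\ell-},S_\ell]$. By independence, almost surely $S$ does not jump at any jump time of $Y$, nor at a given exit time of $Y$.

The *age* is $\xi_t=t-S_{L_t-}$ if $t<S_{L_t}$, and $\xi_t=0$ otherwise. Let $(\mathcal F_\ell)$ and $(\mathcal G_t)$ be the usual augmentations of the filtrations of $(Y,S)$ and $(X,\xi)$. The supremum in (1.1) is over $(\mathcal G_t)$-stopping times, with no terminal reward on $\{\tau=\infty\}$. If $Y$ has no intervals of constancy, then $(\mathcal G_t)$ is the augmented filtration of $X$ alone.

For $\theta\in[0,\infty]$ put
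$$m(\theta)=b+\int_0^\theta e^{-as}\bar\nu(s)\,ds,\qquad k(\theta)=ab+\int_{(0,\theta]}(1-e^{-as})\,\nu(ds)+\bar\nu(\theta).$$
The function $k$ is nonincreasing and right continuous, with $k\ge\bar\nu$ and $k(\infty)=\Phi(a)$. By Fubini's theorem,
$$k(\theta)=a\,m(\theta)+e^{-a\theta}\bar\nu(\theta).\tag{2.1}$$
Write $c=ag-f$ for the cost of waiting. The nonlinearity in (1.2) is
$$H(c,u)=\inf_{0<\theta<\infty}\{c\,m(\theta)+u\,k(\theta)\},\qquad u\ge0.\tag{2.2}$$
Here $c$ ranges over $\mathbb R$ if $a>0$ and over $(0,\infty)$ if $a=0$. For $u<0$ we set $H(c,u)=H(c,0)$. For $\delta>0$ and all real $u$, let $H_\delta(c,u)$ be the infimum in (2.2) taken over $\theta\ge\delta$.

**Lemma 2.1.**

*(i) On $\{u\ge0\}$, the function $H$ is continuous, concave and nondecreasing in both variables, and $0\le H_\delta-H\le|c|\,I(\delta)$.*

*(ii) If $a>0$, then $H(c,u)-\Phi(a)u$ is nondecreasing in $u\geq0$. If $a=0$, then $c\,m(u/c)\le H(c,u)\le2c\,m(u/c)$ for $u>0$.*

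*(iii) For $u>0$, the function $cm+uk$ has a smallest minimiser $\vartheta(c,u)$ in $[0,\infty]$. Its minimum is $H(c,u)$, and $\vartheta$ is Borel.*

*Proof.* (i) Replacing $\theta<\delta$ by $\delta$ does not increase $k$, and it changes $m$ by at most $I(\delta)$. This gives the estimate. Both $H$ and $H_\delta$ are infima of nondecreasing linear functions. The function $H_\delta$ is finite and concave on an open set, hence continuous. The estimate then gives the continuity of $H$.

(ii) The first claim follows from $k\ge\Phi(a)$. If $a=0$, then $m$ is concave with right derivative $k$, so $m(v)\le m(\theta)+vk(\theta)$. Also $vk(v)\le m(v)$. Take $v=u/c$.

(iii) The function $cm+uk$ is lower semicontinuous on $[0,\infty]$ and equals its limit at each endpoint. Its minimum over $[0,\theta]$ is upper semicontinuous in $(c,u)$. The set $\{\vartheta\le\theta\}$ is where this minimum equals $H$, so it is Borel. □

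### 2.1. Martingales and stopping times

The first lemma is a local counterpart of the comparison theorem of [5].

**Lemma 2.2.** *Let $Z$ be a Feller process with generator $\mathcal A$. Let $O$ be open, with exit time $\sigma_O$, and let $w,h\in\mathcal C_b(\mathsf E)$. Then $\mathcal Aw\ge h$ in $O$ if and only if*
$$N_\ell=w(Z_\ell)-\int_0^\ell h(Z_r)\,dr,$$
*stopped at $\sigma_O$, is a submartingale under every $\mathbf P^x$.*

*Proof.* Assume the submartingale property, and let $\phi$ touch $w$ from above at $x_0\in O$. Dynkin's formula gives $\mathbf E^{x_0}\int_0^{\ell\wedge\sigma_O}(\mathcal A\phi-h)(Z_r)\,dr\ge0$. Divide by $\ell$ and let $\ell\downarrow0$.

For the converse, add a point at infinity to $\mathsf E$ if it is not compact. Fix $\lambda>0$ and a nonempty compact set $K\subset O$. Let $q$ be the distance to $K$ in the compactified space. Choose $v\in D(\mathcal A)$ with $\inf(v-w)>0$, and $\varphi\in\mathcal C_*(\mathsf E)$ with $\varphi\ge\lambda w-h$. The Feynman–Kac function
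$$\phi_n(x)=\mathbf E^x\int_0^\infty e^{-\lambda\ell-n\int_0^\ell q(Z_r)dr}(\varphi+nqv)(Z_\ell)\,d\ell$$
belongs to $D(\mathcal A)$ and solves $(\lambda+nq-\mathcal A)\phi_n=\varphi+nqv$. Hence
$$|\phi_n-v|\le\|\varphi-\lambda v+\mathcal Av\|\,(\lambda+nq-\mathcal A)^{-1}1.$$
The right side is continuous and decreases to $0$ off $K$. By Dini's theorem, for large $n$ the function $w-\phi_n$ is negative off $O$ and near infinity.

Suppose that $M=\sup(w-\phi_n)>0$. It is attained at some $x_0\in O$, and testing with $\phi_n+M$ gives $\mathcal A\phi_n(x_0)\ge h(x_0)$. But $\phi_n<w<v$ at $x_0$, so at that point
$$\mathcal A\phi_n=\lambda\phi_n-\varphi+nq(\phi_n-v)<\lambda w-\varphi\le h.$$
This contradiction shows that $w\le\phi_n$.

Let $n\to\infty$, and let $\rho$ be the exit time of $K$. By right continuity,
$$w(x)\le\mathbf E^x\Big[\int_0^\rho e^{-\lambda\ell}\varphi(Z_\ell)\,d\ell+e^{-\lambda\rho}v(Z_\rho)\Big].$$
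Let $v\to w$ and $\varphi\to\lambda w-h$ boundedly and pointwise. Then let $K$ increase so that its interior exhausts $O$. By quasi-left continuity, $\rho\uparrow\sigma_O$, and $Z_\rho\to Z_{\sigma_O}$ on $\{\sigma_O<\infty\}$. We obtain
$$w(x)\le\mathbf E^xN_{\Gamma\wedge\sigma_O}$$
for an independent exponential time $\Gamma$ of rate $\lambda$. By the Markov property, the same holds when $\Gamma$ is a sum of $n$ such times. Taking $\lambda=n/\ell$ and $n\to\infty$ gives $w(x)\le\mathbf E^xN_{\ell\wedge\sigma_O}$. The Markov property completes the proof. □

In particular, the inequalities of Definition 2.1 on a fixed open set are preserved when $w$ and $h$ converge uniformly.

**Definition 2.2.** A *plan* consists of an $(\mathcal F_\ell)$-stopping time $\sigma$ and a predictable process $\theta$ with values in $[0,\infty]$, such that $\Delta S_\ell\le\theta_\ell$ for all $\ell<\sigma$. Its *time* is
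$$\tau=S_{\sigma-}+(\Delta S_\sigma\wedge\theta_\sigma),$$
with $\tau=\infty$ if $\sigma=\infty$.

Thus $\theta_\ell$ is the longest wait accepted in a trap that begins at $\ell$. Note that $X_\tau=Y_\sigma$.

**Lemma 2.3.** *Let $\tau$ be a $(\mathcal G_t)$-stopping time. Then $\tau^{(n)}=2^{-n}(\lfloor2^n\tau\rfloor+1)\wedge n$ is the time of a plan with $\mathbf E^x\sigma<\infty$.*

*Proof.* Since $Y$ and $S$ have no common jumps,
$$(X_t,\xi_t)=\lim_{s\downarrow t}\,(Y_{L_s-},\,s-S_{L_s-}).$$
Hence $\mathcal G_t\subset\mathcal F_{L_s-}$ for $t<s$. If $t_j$ are the finitely many values of $\tau^{(n)}$, it follows that $\{\tau^{(n)}=t_j\}\in\mathcal F_{L_{t_j}-}$. So this event equals $\{\chi^j_{L_{t_j}}=1\}$ for a predictable indicator process $\chi^j$. Put
$$\sigma=L_{\tau^{(n)}},\qquad\theta_\ell=\min\{t_j-S_{\ell-}:\ t_j\ge S_{\ell-},\ \chi^j_\ell=1\},$$
with $\min\emptyset=\infty$. Then $\sigma\le L_n$ is a stopping time and $\theta$ is predictable.

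Suppose that $\Delta S_\ell>\theta_\ell$. The minimising $t_j$ lies in $[S_{\ell-},S_\ell)$, so $L_{t_j}=\ell$. Therefore $\tau^{(n)}=t_j=S_{\ell-}+\theta_\ell$ and $\sigma=\ell$. This shows that $(\sigma,\theta)$ is a plan, and that its time is $\tau^{(n)}$ on $\{\Delta S_\sigma>\theta_\sigma\}$.

On the complementary event, $\Delta S_\sigma\le\theta_\sigma\le\tau^{(n)}-S_{\sigma-}\le\Delta S_\sigma$. So both times equal $S_\sigma$. □

**Lemma 2.4.** *Let $(\sigma,\theta)$ be a plan with time $\tau$ and $\mathbf E^x\sigma<\infty$. For $\ell\le\sigma$ put $D_\ell=e^{-aS_\ell}\mathbf 1_{\{\Delta S_\ell\le\theta_\ell\}}$. Let $w,h\in\mathcal C_b(\mathsf E)$ and $u=w-g$. If $N_\ell=w(Y_\ell)-\int_0^\ell h(Y_r)dr$, stopped at $\sigma$, is a supermartingale, then*
$$J_x(\tau)\le w(x)+\mathbf E^x\int_0^\sigma D_\ell\,\big[h-c\,m(\theta_\ell)-u\,k(\theta_\ell)\big](Y_\ell)\,d\ell-\mathbf E^x\big[D_\sigma u(Y_\sigma)\big].\tag{2.3}$$
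*If it is a submartingale, the reverse inequality holds.*

*Proof.* Split $[0,\tau]$ into traps and the range of $S$. The reward collected by $\tau$ is
$$\int_0^\sigma bD_\ell f(Y_\ell)\,d\ell+\sum_{\ell\le\sigma}D_{\ell-}\Big[f(Y_{\ell-})\int_0^{\Delta S_\ell\wedge\theta_\ell}e^{-as}ds+e^{-a\theta_\ell}g(Y_{\ell-})\mathbf 1_{\{\Delta S_\ell>\theta_\ell\}}\Big]+D_\sigma g(Y_\sigma).$$
At most one of the terms with $g$ in the sum is nonzero. The terms with $f$ are absolutely summable with bounded sum if $a>0$, and they have one sign if $a=0$. So the compensation formula applies. With (2.1) it gives
$$J_x(\tau)=\mathbf E^x\Big[\int_0^\sigma D_\ell\,[g\,k(\theta_\ell)-c\,m(\theta_\ell)](Y_\ell)\,d\ell+D_\sigma g(Y_\sigma)\Big].\tag{2.4}$$

On $[0,\sigma]$, the increasing process $1-D$ has compensator $\int D_\ell k(\theta_\ell)\,d\ell$. In particular $\mathbf E^x\int_0^\sigma D_\ell k(\theta_\ell)\,d\ell\le1$. Since $D$ and $Y$ have no common jumps, integration by parts yields
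$$\mathbf E^x[D_\sigma w(Y_\sigma)]=w(x)+\mathbf E^x\int_0^\sigma D_{\ell-}\,dN_\ell+\mathbf E^x\int_0^\sigma D_\ell\,[h-w\,k(\theta_\ell)](Y_\ell)\,d\ell.$$
The variable $\sup_{\ell\le\sigma}|N_\ell|$ is integrable. By the Doob–Meyer decomposition, the term with $dN$ is therefore nonpositive for a supermartingale and nonnegative for a submartingale. Combining this with (2.4) proves the lemma. □

### 2.2. Viscosity solution

For $w\in\mathcal C_b(\mathsf E)$ and $u=w-g$, let $\vartheta_w=\vartheta(c,u)$ on $\{u>0\}$ and $\vartheta_w=0$ elsewhere. Define the $(\mathcal G_t)$-stopping time
$$\tau_w=\inf\{t\ge0:\ w(X_t)\le g(X_t)\ \text{ or }\ \xi_t>\vartheta_w(X_t)\}.\tag{2.5}$$

**Proposition 2.1** (Comparison principle). *If $w$ is a viscosity supersolution of (1.2), then $V\le w$. If $w$ is a viscosity subsolution, then $w(x)\le J_x(\tau_w)\le V(x)$ for all $x$.*

*Proof.* Put $u=w-g$ and $h=H(c,u)\in\mathcal C_b(\mathsf E)$.

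Let $w$ be a supersolution and $\tau$ a stopping time. Lemmas 2.2–2.4 give $J_x(\tau^{(n)})\le w(x)$, because $u\ge0$ and the integrand in (2.3) is nonpositive. If $a>0$ or $\mathbf E^x\tau<\infty$, then $J_x(\tau^{(n)})\to J_x(\tau)$ by right continuity and dominated convergence. In the remaining case $J_x(\tau)=-\infty$. Hence $V\le w$.

Let $w$ be a subsolution. Consider the plan
$$\theta_\ell=\vartheta_w(Y_{\ell-}),\qquad\sigma=\inf\{\ell:\ u(Y_\ell)\le0\ \text{ or }\ \Delta S_\ell>\theta_\ell\}.\tag{2.6}$$
We claim that its time is $\tau_w$, and that $D_\sigma u(Y_\sigma)\le0$ on $\{\sigma<\infty\}$. Neither condition in (2.5) holds before $S_{\sigma-}$, and there are two cases.

If $u(Y_\sigma)\le0$, then $\sigma$ is the exit time of $Y$ from $\{u>0\}$. So $\Delta S_\sigma=0$ and $\tau_w=S_\sigma$.

If $u(Y_\sigma)>0$, then $u(Y_\ell)\ge\varepsilon>0$ on a right neighbourhood of $\sigma$. On $\{u\ge\varepsilon\}$ we have
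$$\varepsilon\,\bar\nu(\vartheta_w)\le u\,k(\vartheta_w)=h-c\,m(\vartheta_w),$$
and the right side is bounded above. So either $\nu$ is finite, or $\vartheta_w$ is bounded away from $0$ on this set. In both cases the times with $\Delta S_\ell>\theta_\ell$ cannot accumulate at $\sigma$ from the right. Hence $\Delta S_\sigma>\theta_\sigma$, $D_\sigma=0$ and $\tau_w=S_{\sigma-}+\theta_\sigma$. This proves the claim.

Let $\tau_n$ be the time of the plan $(\sigma\wedge n,\theta)$. The integrand in (2.3) vanishes for almost every $\ell<\sigma$. Lemmas 2.2 and 2.4 therefore give
$$J_x(\tau_n)\ge w(x)-\|u\|\,\mathbf E^x\big[e^{-aS_n};\,\sigma>n\big].$$
If $a>0$, let $n\to\infty$. If $a=0$, the inequality and $\sup f<0$ show that $\sup_n\mathbf E^x\tau_n<\infty$. Since $\tau_n=S_n$ on $\{\sigma>n\}$, we get $\sigma<\infty$ almost surely, and we may again let $n\to\infty$. In both cases $J_x(\tau_w)\ge w(x)$. □

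**Theorem 2.2.** *Under Assumption 2.1, the value function $V$ belongs to $\mathcal C_b(\mathsf E)$ and is the unique viscosity solution of*
$$\min\{H(ag-f,\,w-g)-\mathcal Aw,\ w-g\}=0.$$
*The stopping time $\tau_V$ defined by (2.5) is optimal.*

*Proof.* By Proposition 2.1, it suffices to show that $V$ is a viscosity solution. By Lemma 2.1(ii), there are constants $w_+\ge\sup g+1$ and $\eta>0$ with $H(c,w_+-g)\ge\eta$ on $\mathsf E$.

Fix $\delta>0$. Put $\lambda=k(\delta)+1$ and $\mathsf Fw=\lambda w-H_\delta(c,w-g)$. The function $H_\delta$ is concave in $u$, with slopes in $[0,k(\delta)]$. So Theorem 2.1 applies. It gives a viscosity solution $w_\delta$ of (1.2) with $H_\delta$ in place of $H$. Since $H\le H_\delta$ for $u\geq0$, the function $w_\delta$ is a subsolution of (1.2). Thus $g\le w_\delta\le V$.

Let $p=\|c\|I(\delta)/\eta$, which is less than $1$ for small $\delta$. Put $w=(1-p)w_\delta+pw_+$. By Lemma 2.1(i),
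$$\mathcal Aw\le(1-p)H_\delta(c,w_\delta-g)\le(1-p)H(c,w_\delta-g)+p\,H(c,w_+-g)\le H(c,w-g).$$
So $w$ is a supersolution, and $V\le w\le w_\delta+p\|w_+-g\|$.

Consequently $w_\delta\to V$ and $H_\delta(c,w_\delta-g)\to H(c,V-g)$ uniformly as $\delta\downarrow0$. By Lemma 2.2, the supersolution inequality passes to the limit on $\mathsf E$. The subsolution inequality passes to the limit on $\{V>g+\varepsilon\}$ for every $\varepsilon>0$. □

**Remark 2.1.** Suppose that $\bar\nu$ is positive and locally absolutely continuous, with nonincreasing hazard rate $\varrho=-\bar\nu'/\bar\nu$. Then $(cm+uk)'=e^{-a\theta}\bar\nu\,(c-u\varrho)$, so
$$\vartheta(c,u)=\inf\{\theta:\ u\varrho(\theta)\le c\}.$$
For $\Phi(\lambda)=\lambda^\alpha$ with $0<\alpha<1$, we have $\bar\nu(s)=s^{-\alpha}/\Gamma(1-\alpha)$. Then $\vartheta=\alpha u/c$ whenever $c>0$, for every discount rate. Substituting this in (2.2) with $a=0$ gives (1.3).

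### 2.3. The iterative method

The slope of $H$ in $u$ can be infinite at $u=0$, so $H$ cannot be treated as a bounded perturbation. We use a bisection in which both the obstacle and the discount rate change at each step.

Choose $w_0\in\mathcal C_b(\mathsf E)$ and $e_0>0$ with $V\le w_0\le V+e_0$. Any constant upper bound $w_0$ will do, with $e_0\ge\|w_0-g\|$. Put $e_n=2^{-n}e_0$. Given $w_n$, define
$$g_n=\max\{g,\,w_n-e_{n+1}\},\qquad h_n=H(c,g_n-g),\qquad r_n=\frac{H(c,g_n-g+e_{n+1})-h_n}{e_{n+1}}\ge0.$$
With $R_\ell=\exp(-\int_0^\ell r_n(Y_s)ds)$, let
$$w_{n+1}(x)=\sup_{\sigma\text{ bounded}}\mathbf E^x\Big[\int_0^\sigma R_\ell\,(r_ng_n-h_n)(Y_\ell)\,d\ell+R_\sigma g_n(Y_\sigma)\Big].\tag{2.7}$$
This is a stopping problem for $Y$ alone, with a bounded and possibly zero random discount, as in [6, Section 5].

**Theorem 2.3.** *Under Assumption 2.1, $w_n\in\mathcal C_b(\mathsf E)$ and $0\le w_n-V\le2^{-n}e_0$ for all $n$.*

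*Proof.* Assume the claim for $n$. Write $e=e_{n+1}$ and $\mathsf Kw=h_n+r_n(w-g_n)$. Let $j_x(\sigma)$ be the expectation in (2.7). We first compare $w_{n+1}$ with sub- and supersolutions of
$$\min\{\mathsf Kw-\mathcal Aw,\ w-g_n\}=0.\tag{2.8}$$

By Lemma 2.1(ii), a large constant $w_+\ge g_n+e$ satisfies $\mathsf Kw_+\ge\eta$ for some $\eta>0$. Indeed, $r_n\ge\Phi(a)$ if $a>0$, and $\mathsf Kw_+\ge H(c,e)$ if $a=0$. It follows that
$$j_x(\sigma)\le w_+-\eta\,\mathbf E^x\int_0^\sigma R_\ell\,d\ell.\tag{2.9}$$
By Lemma 2.2 and optional stopping, every supersolution of (2.8) dominates $w_{n+1}$. If $w$ is a subsolution and $\sigma$ is the exit time of $\{w>g_n\}$, the same argument gives
$$w(x)\le j_x(\sigma\wedge i)+\|w-g_n\|\,\mathbf E^x[R_i;\,\sigma>i],\qquad i\in\mathbb N.$$
With (2.9), this implies $\mathbf E^x\int_0^\sigma R_\ell\,d\ell<\infty$. So the last term tends to $0$, and $w\le w_{n+1}$.

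Theorem 2.1, with $\lambda>\|r_n\|$ and $\mathsf Fw=\lambda w-\mathsf Kw$, shows that (2.8) has a solution. By the above it equals $w_{n+1}$, so $w_{n+1}\in\mathcal C_b(\mathsf E)$.

The induction hypothesis gives $g_n-e\le V\le g_n+e$. At each point, $\mathsf K$ is the chord of $w\mapsto H(c,w-g)$ over $[g_n,g_n+e]$. On $\{V>g_n\}$, concavity gives $\mathsf KV\le H(c,V-g)$. So $V$ is a subsolution of (2.8).

Finally, $V+e\ge g_n$, and
$$\mathsf K(V+e)\ge\begin{cases}H(c,g_n-g+e)&\text{where }V\ge g_n,\\ H(c,g_n-g)&\text{where }V<g_n.\end{cases}$$
In both cases the right side is at least $H(c,V-g)$. So $V+e$ is a supersolution of (2.8), and $V\le w_{n+1}\le V+e$. □

## 3. Application 1: Costs of observation and the classification of clocks

In this section $a=0$. Then $H(c,u)=c\,h_S(u/c)$, where
$$h_S(u)=b+\inf_{\theta>0}\{I(\theta)+u\,\bar\nu(\theta)\}.$$
We determine which functions arise in this way, and what stopping values reveal about the clock.

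### 3.1. Main results

Let $\mathcal H$ be the set of continuous concave functions $h:[0,\infty)\to[0,\infty)$ with $h(u)/u\to\infty$ as $u\downarrow0$ and $h(u)/u\to0$ as $u\to\infty$. We call $\bar\nu$ *log-convex* if it vanishes identically, or if it is positive and $\log\bar\nu$ is convex. Clocks are subordinators as in Assumption 2.1(i), identified when they have the same law.

**Theorem 3.1.**

*(i) For every clock, $h_S\in\mathcal H$ and $u\,\Phi(1/u)\le h_S(u)\le4u\,\Phi(1/u)$.*

*(ii) Every $h\in\mathcal H$ equals $h_S$ for exactly one clock with log-convex tail.*

*(iii) Two clocks satisfy $h_{S^1}\le h_{S^2}$ if and only if their undiscounted value functions satisfy $V^1\ge V^2$ for all $Y,f,g$ allowed by Assumption 2.1.*

*Consequently, every clock has the same undiscounted stopping values as exactly one clock with log-convex tail.*

*Proof.* (i) We have $u(1-e^{-s/u})\le s\wedge u\le2u(1-e^{-s/u})$. Hence $u\Phi(1/u)\le m(u)\le2u\Phi(1/u)$. Now use Lemma 2.1, together with $\Phi(0+)=0$ and $\Phi(\infty)=\infty$.

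(ii) Let $\mathcal U$ be the set of nonincreasing right continuous functions $U:(0,\infty)\to[0,\infty)$ with $\int_1^\infty U<\infty$. Every $h\in\mathcal H$ can be written as
$$h(u)=h(0)+\int_0^\infty\min\{u,U(p)\}\,dp\tag{3.1}$$
with $U\in\mathcal U$, namely $U(p)=\operatorname{Leb}\{v:h'(v)>p\}$. This $U$ is unique, since (3.1) gives $h'(u+)=\operatorname{Leb}\{U>u\}$.

We now match $\mathcal U$ with the log-convex tails, letting $U=0$ correspond to $\bar\nu=0$. For $U\ne0$ put $p_0=\sup\{p:U(p)>0\}$ and
$$\Theta(p)=\int_p^\infty U(q)\,\frac{dq}q.$$
Then $\Theta$ is a decreasing bijection from $(0,p_0)$ onto $(0,\infty)$. Let $\bar\nu$ be its inverse. The map $y\mapsto\Theta(e^{-y})$ has nondecreasing derivative $U(e^{-y})$, so its inverse $-\log\bar\nu$ is concave. The substitution $s=\Theta(q)$ gives
$$I(\theta)=\int_{\bar\nu(\theta)}^\infty U(q)\,dq<\infty.\tag{3.2}$$
Thus $\bar\nu$ is the tail of the Lévy measure of a subordinator.

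Conversely, let $\bar\nu$ be a positive log-convex tail. Then $-\log\bar\nu$ is concave, nondecreasing and unbounded above, hence strictly increasing. Its inverse is convex, and the left derivative of that inverse at $y$ defines $U(e^{-y})$. Put $U=0$ on $[\bar\nu(0+),\infty)$. By (3.2), $U\in\mathcal U$. The two constructions are inverse to each other.

For a corresponding pair, (3.2) gives
$$h_S(u)=b+\inf_{0<p<p_0}\Big\{up+\int_p^\infty U(q)\,dq\Big\}=b+\int_0^\infty\min\{u,U(p)\}\,dp.$$
So $h_S=h$ exactly when $b=h(0)$ and $U$ is the function in (3.1). Since $h(u)/u\to\infty$ at $0$, we have $b>0$ or $p_0=\infty$. The subordinator is therefore strictly increasing.

(iii) If $h_{S^1}\le h_{S^2}$, then $V^2$ is a subsolution of the equation for $V^1$. Proposition 2.1 gives $V^2\le V^1$.

For the converse, let $Y$ jump at rate $1$ from the state $0$ to an absorbing state $1$. Fix $u>0$, and take $f=-1$, $g(0)=0$ and $g(1)=u+h_{S^2}(u)$. Theorem 2.2 gives $V^2(0)=u$. If $v=V^1(0)\ge u$, it also gives $v+h_{S^1}(v)=g(1)$. Hence $u+h_{S^1}(u)\le g(1)$, that is, $h_{S^1}(u)\le h_{S^2}(u)$. □

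### 3.2. Examples

The clock $S_\ell=\ell$ gives $h_S=1$, which is the classical obstacle problem. Stable clocks give the powers $u^{1-\alpha}$, by (1.3).

Now take unit drift and traps of fixed length $s_0$ arriving at rate $\mu$. Then $h_S(u)=1+\mu\min\{u,s_0\}$. Exponential traps with mean $s_0$ give the same function. The two clocks therefore have the same value in every undiscounted problem covered by Assumption 2.1.

## 4. Application 2: Subdiffusions and the Alt–Phillips problem

In this section $Y$ is a standard Brownian motion in $\mathbb R^d$, $a=0$ and $h=h_S$.

### 4.1. Main results

Consider an observer who pays one unit per unit of time, may give up at any moment, and wins a prize if $X$ leaves a domain first.

**Proposition 4.1.** *Let $G\subset\mathbb R^d$ be bounded and open, and let $\zeta$ be the exit time of $X$ from $G$. If $u\in C(\overline G)\cap C^2(G)$ is nonnegative and $\frac12\Delta u=h(u)$ in $G$, then*
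$$u(x)=\sup_\tau\mathbf E^x\big[u(X_\zeta)\mathbf 1_{\{\tau\ge\zeta\}}-\tau\wedge\zeta\big],\qquad x\in G.$$

*Proof.* Extend $u$ to a nonnegative function in $\mathcal C_b(\mathbb R^d)$. Take $f=-1$, $g=0$ and $w=u$. Let $\sigma_G$ be the exit time of $Y$. It is integrable, $\Delta S_{\sigma_G}=0$, and $\zeta=S_{\sigma_G}$. By Itô's formula, $u(Y_\ell)-\int_0^\ell h(u(Y_r))dr$ stopped at $\sigma_G$ is a martingale.

If a plan $(\sigma,\theta)$ has time $\tau$, then $(\sigma\wedge\sigma_G,\theta)$ has time $\tau\wedge\zeta$, and $\{\tau\ge\zeta\}=\{\sigma\ge\sigma_G\}$. For this stopped plan, (2.3) holds with equality. It reads
$$\mathbf E^x\big[u(X_\zeta)\mathbf 1_{\{\tau\ge\zeta\}}-\tau\wedge\zeta\big]=u(x)+\mathbf E^x\int_0^{\sigma\wedge\sigma_G}\big[h(u)-m(\theta_\ell)-u\,k(\theta_\ell)\big](Y_\ell)\,d\ell-\mathbf E^x\big[D_\sigma u(Y_\sigma);\,\sigma<\sigma_G\big].$$
The right side is at most $u(x)$, with equality for the plan (2.6). For a general stopping time, apply this to $\tau^{(n)}$ from Lemma 2.3 and let $n\to\infty$. □

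Multiplying $\nu$ by a constant multiplies $h$ by that constant when $b=0$. So by (1.3), Proposition 4.1 represents the nonnegative solutions of the Alt–Phillips equation $\Delta u=\gamma u^{\gamma-1}$ for every $\gamma\in(1,2)$, with a stable clock of index $2-\gamma$. The dead core $\{u=0\}$ is the set of starting points at which it is optimal to give up at once.

The next theorem decides when a distant prize is worth waiting for.

**Theorem 4.1.** *Let $f=-1$, and let $g\ge0$ be continuous, compactly supported and not identically zero. If (1.4) holds, then $V$ has compact support. Otherwise $V>0$ on all of $\mathbb R^d$.*

*Proof.* We use barriers of the kind found in [12, 13]. Let $\Psi(v)=\int_0^vh$. By concavity, $\frac12vh(v)\le\Psi(v)\le vh(v)$. By Theorem 3.1(i), condition (1.4) is therefore equivalent to $\int_0^1\Psi(v)^{-1/2}dv<\infty$.

Suppose that this integral is finite. Define $\omega(z)=0$ for $z\le0$, and
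$$\int_0^{\omega(z)}\frac{dv}{2\sqrt{\Psi(v)}}=z\qquad\text{for }z>0.$$
Then $\omega\to\infty$ at $+\infty$, $\omega'$ is locally Lipschitz, and $\frac12\omega''=h(\omega)\mathbf 1_{\{z>0\}}$ almost everywhere. Put $M=\max g$. For a unit vector $\mathbf e$, let
$$w(x)=\min\{M,\ \omega(R-x\cdot\mathbf e)\}.$$
Choose $R$, independent of $\mathbf e$, so large that $w=M$ on the support of $g$. On $\{w<M\}$ we have $g=0$, and $\mathcal Aw\le h(w)$ there by Itô's formula and Lemma 2.2. At a point where $w=M$, a test function touching from below has a global maximum, so $\mathcal A\phi\le0$. Hence $w$ is a supersolution, and $V=0$ on $\{|x|\ge R\}$.

Suppose that the integral is infinite. After a translation, $g\ge\eta>0$ on a ball $\{|x|\le\rho\}$. The solution of $\omega'=-C\sqrt{\Psi(\omega)}$ with $\omega(\rho)=\eta$ stays positive on $[\rho,\infty)$. Put $w(x)=\omega(|x|\vee\rho)$. For $|x|>\rho$,
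$$\Delta w=\tfrac12C^2h(w)-\frac{(d-1)C}{|x|}\sqrt{\Psi(w)}.$$
By concavity, $\Psi(v)\le vh(v)\le h(v)^2\eta/h(\eta)$ for $v\le\eta$. So for large $C$ we have $\frac12\Delta w\ge h(w)\ge h(w-g)$ on $\{w>g\}$. Thus $w$ is a subsolution, and $V\ge w>0$. □

Stable clocks satisfy (1.4). The gamma clock, with $\Phi(\lambda)=\log(1+\lambda)$, does not, although it has infinite activity.

### 4.2. Explicit solutions

The following argument adapts the method used in [19] for Brownian motion.

**Corollary 4.1.** *Let $d=1$, $X_0=0$ and $\Phi(\lambda)=\lambda^\alpha$ with $0<\alpha<1$. Every integrable stopping time of $X$ satisfies*
$$(\mathbf E|X_\tau|)^2\le\frac{\Gamma(2-\alpha)}{(2-\alpha)^{1-\alpha}}\,(\mathbf E\tau)^\alpha.$$
*Equality holds for some $\tau$ with $\mathbf E\tau>0$.*

*Proof.* Take $f=-c$ for a constant $c>0$, and let $H$ be as in (1.3). There is a function $\omega(z)=C(z^+)^{2/\alpha}$ with $C>0$ and $\frac12\omega''=H(c,\omega)$. It satisfies $(\omega')^2=4\int_0^\omega H(c,v)\,dv$. Choose $x^*$ with $\omega'(x^*)=1$. Let $M>x^*$ and $g(x)=|x|\wedge M$.

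The function $w(x)=g(x)+\omega(x^*-|x|)$ is convex and $C^2$ on $(-M,M)$, where $\frac12w''=H(c,w-g)$. Elsewhere it equals both $g$ and its own maximum. So $w=V$ by Theorem 2.2, and
$$V(0)=\omega(x^*)=\Big(\frac{\alpha^\alpha\,\Gamma(3-\alpha)}{4c^\alpha}\Big)^{1/(2-\alpha)}.$$
Letting $M\to\infty$ gives $\mathbf E|X_\tau|\le c\,\mathbf E\tau+V(0)$. Minimising over $c$ gives the stated inequality.

For the optimal time (2.5) we have $|X_\tau|\le x^*$ and $\mathbf E|X_\tau|=c\,\mathbf E\tau+V(0)$. This is at least the minimum over $c$, so equality holds. □

In this example $V-g$ vanishes to order $2/\alpha$ at the free boundary. For Brownian motion itself the order is $2$.

## 5. Application 3: Finite horizon and time-fractional equations

In this section Assumption 2.1(i) holds, $\nu\ne0$ and $T<\infty$. The reward $g\in\mathcal C_b([0,T]\times\mathsf E)$ is Lipschitz in $t$, with a constant $\Lambda$ independent of $x$. Any discount factor is included in $g$. We consider
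$$V(t,x)=\sup_{\tau\le T-t}\mathbf E^x\big[g(t+\tau,X_\tau)\big].$$

Functions on $[0,T]\times\mathsf E$ are extended to be constant in $t$ after $T$. Let $\mathcal L$ be the generator of the Feller process $Z_\ell=(t+S_\ell,Y_\ell)$ on $[0,\infty)\times\mathsf E$. On regular functions,
$$\mathcal Lw(t,x)=\mathcal Aw(t,x)+b\,\partial_tw(t,x)+\int_0^\infty\bar\nu(s)\,\partial_tw(t+s,x)\,ds.$$
For a stable clock, the last term is minus the Caputo derivative in the remaining time $T-t$.

### 5.1. Main results

For $w\in\mathcal C_b([0,T]\times\mathsf E)$ with $w\ge g$ and $w(T,\cdot)=g(T,\cdot)$, put
$$\mathsf F_\theta w(t,x)=\int_{(\theta,\infty)}\big[g(t+\theta,x)-w(t+s,x)\big]\,\nu(ds),\qquad\mathsf Fw=\sup_{\theta>0}\mathsf F_\theta w,\qquad\mathsf F^\delta w=\sup_{\theta\ge\delta}\mathsf F_\theta w.$$
Since $\mathsf F_\theta w=0$ for $\theta\ge T$, we have $\mathsf Fw\ge0$. For $\theta<\delta$, the Lipschitz bound and $w\ge g$ give $\mathsf F_\theta w-\mathsf F_\delta w\le\Lambda I(\delta)$. Hence
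$$0\le\mathsf Fw-\mathsf F^\delta w\le\Lambda I(\delta).\tag{5.1}$$
The family $(\mathsf F_\theta w)_{\theta\ge\delta}$ is bounded and equicontinuous at each point. So $\mathsf F^\delta w$ and $\mathsf Fw$ are bounded and continuous.

**Theorem 5.1.** *The function $V$ is the unique $w\in\mathcal C_b([0,T]\times\mathsf E)$ with $w(T,\cdot)=g(T,\cdot)$ that is a viscosity solution of*
$$\min\{-\mathcal Lw-\mathsf Fw,\ w-g\}=0\quad\text{in }[0,T)\times\mathsf E.\tag{5.2}$$

*Proof. Step 1: an error estimate.* Suppose that $w$ has the required terminal value and solves (5.2) with $\mathsf Fw$ replaced by a continuous function $\varphi$, where $\|\varphi-\mathsf Fw\|\le\varepsilon$. We show that
$$\|w-V\|\le\varepsilon\,\mathbf EL_T.\tag{5.3}$$
The case $\varepsilon=0$ gives uniqueness.

Fix $(t,x)$. In a plan with time $\tau$, replacing $\sigma$ by $\sigma\wedge L_{T-t}$ does not change $\tau\wedge(T-t)$. If $\sigma\le L_{T-t}$, then $\tau$ and $\tau\wedge(T-t)$ earn the same reward. For such a plan, the compensation formula gives
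$$\mathbf E^xg(t+\tau,X_\tau)=\mathbf E^x\Big[w(Z_\sigma)+\int_0^\sigma\mathsf F_{\theta_\ell}w(Z_\ell)\,d\ell-\mathbf 1_{\{\Delta S_\sigma\le\theta_\sigma\}}(w-g)(Z_\sigma)\Big].\tag{5.4}$$
The formula applies because at most one $\ell\le\sigma$ has $\Delta S_\ell>\theta_\ell$. For the same reason, $\bar\nu(\theta_\ell)<\infty$ for almost every $\ell<\sigma$, and then $\mathsf F_{\theta_\ell}w\le\mathsf Fw$.

By Lemma 2.2, $w(Z_\ell)+\int_0^\ell\varphi(Z_r)dr$ is a supermartingale up to $L_{T-t}$. So (5.4) is at most $w(t,x)+\varepsilon\mathbf EL_T$. Lemma 2.3 and right continuity give the same bound for $V(t,x)$.

For the opposite bound, fix $\eta>0$. By (5.1) and right continuity in $\theta$, there is a Borel function $\beta$, bounded away from $0$, with $\mathsf F_{\beta(z)}w(z)\ge\mathsf Fw(z)-\eta$. Take the plan
$$\theta_\ell=\beta(Z_{\ell-}),\qquad\sigma=\inf\{\ell:\ w(Z_\ell)=g(Z_\ell)\ \text{ or }\ \Delta S_\ell>\theta_\ell\}\le L_{T-t}.\tag{5.5}$$
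The infimum is attained, so the last term of (5.4) vanishes.

The time of this plan is the infimum of the $s$ for which either $\xi_s>\beta(t+s-\xi_s,X_s)$, or $s$ is in the range of $S$ and $(w-g)(t+s,X_s)=0$. The range of $S$ consists of the zeros of $\xi$ that are not isolated from the right, and is a progressive set. So this time is a $(\mathcal G_s)$-stopping time. The submartingale property on $\{w>g\}$ and (5.4) now give $V\ge w-(\varepsilon+\eta)\mathbf EL_T$. This proves (5.3).

*Step 2: a truncated equation.* Choose $\delta>0$ with $\lambda=\bar\nu(\delta)>0$. Let $S^\delta$ be $S$ without its jumps larger than $\delta$. It is still strictly increasing. Define $L^\delta$, $Z^\delta$ and $\mathcal L^\delta$ from $S^\delta$. The absorbed process
$$\widehat Z_\ell=\big((t+S^\delta_\ell)\wedge T,\ Y_{\ell\wedge L^\delta_{T-t}}\big)$$
is a Feller process on $[0,T]\times\mathsf E$. To see this, condition on $S^\delta$ and use the continuity of $L^\delta$ and the strong continuity of the semigroup of $Y$.

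Let $\mathcal T$ be the operator of Theorem 2.1 for $\widehat Z$, with discount $\lambda$, obstacle $g$ and running reward
$$\widetilde{\mathsf F}w(t,x)=\sup_{\theta\ge\delta}\Big\{\bar\nu(\theta)\,g(t+\theta,x)+\int_{(\delta,\theta]}w(t+s,x)\,\nu(ds)\Big\}.$$
It preserves the condition $w(T,\cdot)=g(T,\cdot)$. If two functions agree for $t\ge t_0$, their images agree for $t\ge t_0-\delta$. So the sequence $\mathcal T^ng$ is eventually equal to a fixed point $w_\delta$.

Let $\mathsf Bw(t,x)=\int_{(\delta,\infty)}[w(t+s,x)-w(t,x)]\,\nu(ds)$. Then $\widetilde{\mathsf F}w-\lambda w=\mathsf F^\delta w+\mathsf Bw$. Apply Theorem 2.1(i), and then Lemma 2.2 to both $\widehat Z$ and $Z^\delta$. This shows that $w_\delta$ solves
$$\min\{-\mathcal L^\delta w-\mathsf Bw-\mathsf F^\delta w,\ w-g\}=0\quad\text{in }[0,T)\times\mathsf E.$$
We have $\mathcal L=\mathcal L^\delta+\mathsf B$, with the same domain. Also $\mathsf B\phi\ge\mathsf Bw_\delta$ at a point where $\phi$ touches $w_\delta$ from above, and the reverse holds from below. Hence $w_\delta$ solves (5.2) with $\mathsf F^\delta$ in place of $\mathsf F$.

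*Step 3: the limit.* By (5.1) and (5.3), $w_\delta\to V$ uniformly. For $\delta\le\delta_0$,
$$\|\mathsf F^\delta w_\delta-\mathsf FV\|\le2\Lambda I(\delta_0)+\bar\nu(\delta_0)\,\|w_\delta-V\|.$$
So $\mathsf F^\delta w_\delta\to\mathsf FV$ uniformly. We pass to the limit as in the proof of Theorem 2.2. □

**Corollary 5.1.** *Let $\Phi(\lambda)=\lambda^\alpha$ with $0<\alpha<1$. Let $W$ be a viscosity solution of the linear time-fractional obstacle problem*
$$\min\{-\mathcal LW,\ W-g\}=0\ \text{ in }[0,T)\times\mathsf E,\qquad W(T,\cdot)=g(T,\cdot).$$
*Then $W\le V$. The inequality is strict at every $(t,x)$ such that $W(t,x)>g(t,x)$ and $g(\cdot,x)$ has a negative left derivative at $T$.*

*Proof.* Fix $\theta_0>0$. Use the plan (5.5) with $w=W$, taking $\beta=\theta_0$ on $\{\mathsf F_{\theta_0}W>0\}$ and $\beta=T$ elsewhere. By (5.4),
$$V(t,x)\ge W(t,x)+\mathbf E^x\int_0^\sigma(\mathsf F_{\theta_0}W)^+(Z_\ell)\,d\ell.$$
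If $W(t,x)>g(t,x)$, then $\sigma>0$ almost surely. It remains to find $\theta_0$ with $\mathsf F_{\theta_0}W(t,x)>0$.

Take $\theta_0=T-t-\varepsilon$. The measure $\nu$ has a bounded density near $T-t$, and $W(\cdot,x)$ is continuous with $W(T,x)=g(T,x)$. Therefore
$$\mathsf F_{\theta_0}W(t,x)=\bar\nu(T-t)\,\big[g(T-\varepsilon,x)-g(T,x)\big]+o(\varepsilon),$$
which is positive for small $\varepsilon$. □

### 5.2. Example

Let $Y$ be a Brownian motion with drift, let the clock be stable, and let $g(t,x)=e^{-at}(K-e^x)^+$ with $a>0$. By Corollary 5.1, $W<V$ at every in-the-money point where $W>g$. Such points exist for every $t<T$, because $W$ is continuous and
$$W(t,\log K)\ge\mathbf E^{\log K}g(T,X_{T-t})>0=g(t,\log K).$$
The linear equation misses the value of exercising during a trap.

## Conclusion

For a Feller process with an independent inverse subordinator clock, perpetual optimal stopping reduces to a semilinear obstacle problem on the original state space. Under Assumption 2.1, iterated optimal stopping solves it at rate $1/2$, including for infinite activity and zero discount. Without discount, the clock enters only through one concave function, and we have found all functions that occur.

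Our proofs use bounded rewards and the independence of $Y$ and $S$. They do not cover jumps that are coupled to the waiting times, as in [8, 10] and in the finite activity risk process of [6]. Coupled jumps with infinite activity remain to be treated, as does the regularity of the free boundary in (5.2).
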